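# A Two-Thirds Law for the Lagrangian Duality Gap of Job Shops with Parallel Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lagrangian relaxation of machine capacity constraints is a standard way to schedule job shops, and its schedules are judged by their duality gap. This paper determines, up to logarithmic factors, how fast the worst-case gap vanishes as the number $M$ of identical machines of each type grows. Routes are fixed, capacities are constant in time, and the horizon has $K$ slots. First, any fractional schedule is rounded to an integral one that stretches time by a factor $1+\delta$ and needs only $O(\delta^{-1/2})$ extra machines per type, up to logarithms. Then, for weighted quadratic tardiness and earliness, the optimal cost $J^*$ and the optimal dual value $q^*$ are shown to satisfy $J^*-q^*\le(\varepsilon+\varepsilon^2)(q^*+\sum_i\omega_id_i^2)$ with $\varepsilon=O(\ln(2KM)/M^{2/3})$. Here $\omega_i$ are the tardiness weights and $d_i$ the due dates. With zero due dates this bounds the relative gap, and improves the rate $M^{-1/2}$ of independent rounding. Examples with unit operations and horizons polynomial in $M$ show that the exponent $2/3$ is optimal. For $M=1$ the dependence on $K$ is optimal as well.

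## 1. Introduction

In the Lagrangian Relaxation (LR) approach to job shop scheduling, machine time is priced, each part is planned separately, and the plans are repaired to form a feasible schedule ([1], [2]). Fang, Luh and Chen [1] improved both the price updates and the repair heuristic. They reported duality gaps of about 8 to 16 percent, including tests with sixty units of each resource. Such figures mix errors of the algorithms with the distance between the dual bound and the true optimum. That distance limits the quality that any price update and any heuristic can certify, and it is the subject of this paper.

Several estimates are available. Shapley–Folkman arguments [3] bound the gap by the number of coupling constraints times the cost range of one part, and a job shop has one such constraint for every machine type and slot. Independent rounding [4] needs about $\sqrt M$ spare machines per type, which gives a gap of order $M^{-1/2}$ up to logarithms. Vector balancing [5], applied directly to the plans, needs a number that grows with the square root of the length of a part. For single machines, random delays give completion times within a factor of order $(\log/\log\log)^2$ in the size of the shop ([6], [7], [8]), while a factor of order $\log/\log\log$ can be necessary ([9], [10]).

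The key idea here is that a small amount of waiting can replace most of the spare machines. Each part is given its own slightly distorted clock, built from local adjustments at all time scales. The adjustments of different parts are then chosen so that their effects on the loads cancel. A stretch of $\delta$ leaves load fluctuations of order $\delta^{-1/2}$, whatever the number of machines and parts. Absorbing these fluctuations costs a fraction $\delta^{-1/2}/M$ of the capacity, and the two losses are equal at $\delta=M^{-2/3}$. A counting argument shows that no schedule can do essentially better.

Some ingredients have earlier sources. Delays at successively finer scales go back to Leighton, Maggs and Rao [11], and smoothing a slowed solution to Fleischer and Skutella [12]. Balancing functions in a Hilbert norm that controls their values is used in kernel thinning [13]. Discrepancy methods were applied to time-indexed relaxations of flow time in [14].

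The rounding is presented in Section 3 (Theorem 1), the bound on the gap in Section 4 (Theorem 2), and the lower bounds in Section 5 (Theorem 3).

## 2. Problem Formulation

There are $H$ machine types. Type $h$ has $M_h$ identical machines, available at all times, and $M=\min_hM_h$. Each part is a chain of at most $\mu$ nonpreemptive operations, each with a given type and a positive integer processing time. A part may visit a type repeatedly.

A *plan* for part $i$ gives its operations nonnegative integer beginning times that respect their order. Let $b_i$ and $c_i$ be the beginning and completion times of the part. As in [1], the objective is

$$J=\sum_i\left(\omega_iT_i^2+\beta_iE_i^2\right),\qquad T_i=\max(c_i-d_i,0),\quad E_i=\max(r_i-b_i,0),\tag{2.1}$$

with nonnegative weights $\omega_i,\beta_i$, due dates $d_i$ and desired release times $r_i$. Write

$$D=\sum_i\omega_id_i^2 .$$

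A *schedule* consists of one plan for each part. Its *load* on type $h$ at a given time is the number of operations then running on that type. It is feasible if this load never exceeds $M_h$. The least cost of a feasible schedule, with no limit on its length, is $J^*$.

Real beginning times will be used in the constructions. Rounding all of them down preserves the order of operations and does not increase the maximum load of any type.

Throughout, $C$, $c$ and the constants in $O(\cdot)$ are positive and absolute.

## 3. Solution Methodology

The dual problem is first written in terms of random plans. A family of clocks is then introduced, and plans and clocks are selected together.

*A. Dual Problem:* Fix a horizon $K$. Let $a_{kh}(\sigma)$ be 1 if plan $\sigma$ uses type $h$ in slot $[k,k+1)$, and 0 otherwise. Relaxing the capacity constraints gives

$$q^*=\max_{\lambda\ge0}\ \Big\{\sum_i\min_\sigma\Big[\omega_iT_i^2+\beta_iE_i^2+\sum_{k,h}\lambda_{kh}a_{kh}(\sigma)\Big]-\sum_{k,h}\lambda_{kh}M_h\Big\},\tag{3.1}$$

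where $\sigma$ ranges over the plans of part $i$ that finish by $K$. It is assumed that $q^*$ is finite. When $K$ is long enough to contain an optimal schedule, $J^*-q^*$ is the duality gap.

A *fractional schedule* $\pi$ gives each part a probability distribution $\pi_i$ on these plans. By linear programming duality, $q^*$ is the least expected cost of a fractional schedule whose expected load on every type $h$ is at most $M_h$ in every slot.

*B. Clocks:* Fix $0<\delta\le1$ and put

$$\Lambda=\ln(2K/\delta),\qquad \theta=\delta/16,\qquad L=\lceil\log_2K\rceil+2 .$$

Let $F_0$ be the power of two in $(\delta/(32L),\,\delta/(16L)]$. Put $F_\ell=2^{-\ell}F_0$ and $\gamma=F_L$, so that $4K\gamma\le\theta$.

Clocks are defined in logarithmic time $u=\ln t$. The multiples of $\gamma$ form the *grid*, and $[u]$ is the largest grid point not exceeding $u$. Let $U=[\ln\theta-1,\ \ln K+1]$, an interval of length $O(\Lambda)$.

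For $0\le\ell<L$ and $a\in\{0,1\}$, define the trapezoidal wave

$$\tau_{\ell a}(u)=\min\{1,\ \mathrm{dist}(2^\ell u+2a,\ 4\mathbb Z)\}.$$

The intervals between its consecutive zeros are its *blocks*, of length $4\cdot2^{-\ell}$. All its breakpoints lie on the grid. On each grid step, one of $\tau_{\ell0},\tau_{\ell1}$ is identically 1.

For each part and each block that meets $U$, an *amplitude* is chosen from $\{0,\gamma,\dots,F_\ell-\gamma\}$. Other blocks have amplitude zero. Let $x_{i\ell a}(u)$ be the amplitude of part $i$ on the block of $\tau_{\ell a}$ containing $u$. The clock of part $i$ is

$$\psi_i(u)=u-\frac\delta2-\sum_{\ell,a}x_{i\ell a}(u)\,\tau_{\ell a}(u).\tag{3.2}$$

The sum is continuous, lies in $[0,\delta/8]$, and has Lipschitz constant at most $2LF_0\le\delta/8$. Hence $\psi_i$ is increasing. Put $\Phi_i(t)=\exp\psi_i^{-1}(\ln t)$. An operation planned to begin at $b$ is made to begin at $\Phi_i(b+\theta)$.

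To record loads, define $f_\sigma(v)\in\mathbb R^H$ to be the $h$-th unit vector if $[v]\ge\ln\theta-1$ and plan $\sigma$ is using type $h$ at time $e^{[v]}$. Otherwise $f_\sigma(v)=0$. Then $f_\sigma(\psi_i(u))=0$ for $u\notin U$.

**Lemma 1.** For any plans $\sigma_i$ and any amplitudes, the new beginning times respect the order of operations. No operation begins earlier than planned or ends later than $1+\delta$ times its planned end. The load on type $h$ at time $t>0$ is at most the $h$-th coordinate of

$$\sum_if_{\sigma_i}\big(\psi_i([\ln t])\big).$$

*Proof.* See Appendix.

*C. Balanced Rounding:* The following result of Bansal, Dadush, Garg and Lovett [5] is used. For vectors $v_j$ of Euclidean norm at most 1, there are random signs $s_j$, computable in polynomial time, such that

$$\mathbb E\exp\Big\langle w,\sum_js_jv_j\Big\rangle\le\exp(20\|w\|^2)\quad\text{for all }w.\tag{3.3}$$

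Multiplying all signs by one independent fair sign makes each of them unbiased. Combining (3.3) with the bitwise rounding of [15] gives the next lemma in a standard way.

**Lemma 2.** Let $\xi_j$ be finitely many random variables, each with finitely many values. Let $Y_j=Y_j(\xi_j)$ be vectors with mean zero and norm at most $R$. There is a joint distribution of the $\xi_j$, with the given marginals, such that

$$\mathbb E\exp\Big\langle w,\sum_jY_j\Big\rangle\le\exp(27R^2\|w\|^2)\quad\text{for all }w.$$

*Proof.* See Appendix.

Lemma 2 is applied to finitely supported functions $Y$ from the grid to $\mathbb R^H$, with the Euclidean norms

$$\|Y\|_\ell^2=\sum_u\Big(\frac{\gamma}{F_\ell}\,|Y(u)|_2^2+\frac{F_\ell}{\gamma}\,|Y(u+\gamma)-Y(u)|_2^2\Big).\tag{3.4}$$

These norms control every value of $Y$. Indeed, for one coordinate $y$ of $Y$, telescoping $y^2$ and applying the Cauchy–Schwarz inequality give

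$$y(u)^2\le2\Big(\sum_vy(v)^2\Big)^{1/2}\Big(\sum_v(y(v+\gamma)-y(v))^2\Big)^{1/2}\le\|Y\|_\ell^2.\tag{3.5}$$

**Balanced Rounding**

*Step 0 (Initialization).* In the *reference distribution*, plan $\sigma_i$ has law $\pi_i$, all amplitudes are uniform, and all these variables are independent. At any moment of the procedure, $G_i(u)$ denotes the expectation of $f_{\sigma_i}(\psi_i(u))$ at a grid point $u$, with the variables already chosen held fixed and the others drawn from the reference distribution.

*Step 1 (Choose the plans).* Let $Y_i$ be the change in $G_i$ caused by fixing $\sigma_i$. Choose all plans together by Lemma 2 in the norm $\|\cdot\|_0$.

*Step 2 (Choose the clocks).* For $\ell=0,\dots,L-1$, and for $a=0,1$ in turn, proceed as follows. For each part $i$ and block $k$ of $\tau_{\ell a}$, let $Y_{ik}$ be the change in $G_i$ caused by fixing that amplitude. Choose all these amplitudes together by Lemma 2 in the norm $\|\cdot\|_\ell$.

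*Step 3 (Form the schedule).* Move the operations as in Lemma 1, and round their beginning times down.

**Lemma 3.** Given the earlier choices, each $Y_i$ and each $Y_{ik}$ has mean zero, and

$$\|Y_i\|_0^2=O(\Lambda/F_0),\qquad \|Y_{ik}\|_\ell^2=O(1/F_0).$$

In each pass of Step 2, the total change in $G_i$ is $\sum_kY_{ik}$.

*Proof.* See Appendix.

**Theorem 1.** Let $\pi$ be a fractional schedule with horizon $K$ whose expected load on type $h$ is at most $m_h$ in every slot. For $0<\delta\le1$, Balanced Rounding produces a random schedule with the following properties.

(i) The plan of part $i$ comes from a plan $\sigma_i$ with law $\pi_i$. No operation begins earlier than in $\sigma_i$ or ends later than $1+\delta$ times its end in $\sigma_i$.

(ii) For every type $h$ and every $z>0$,

$$\Pr\{\text{the load on type }h\text{ ever exceeds }m_h+z\}\le\exp\big(C\Lambda-c\,\delta z^2/\Lambda^2\big).$$

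In particular, with probability at least $1/2$, the load on every type $h$ is always at most $m_h+O(\delta^{-1/2}\ln^{3/2}(2HK/\delta))$.

*Proof.* Property (i) follows from Lemma 1 and the preservation of marginals in Lemma 2.

Fix $h$ and a grid point $u$, and follow the $h$-th coordinate $Z$ of $\sum_iG_i(u)$ through the procedure. In the reference distribution, all clocks have the same law and are independent of the plans. The initial value of $Z$ is therefore bounded by an average of expected loads of $\pi$ at various times, and so by $m_h$.

By (3.5), evaluating coordinate $h$ at $u$ is a linear functional of norm at most 1. Apply Lemmas 2 and 3 to Step 1 and, conditionally on the past, to each of the $2L$ passes of Step 2. The total change $\Delta Z$ then satisfies

$$\mathbb E\,e^{s\Delta Z}\le\exp\big(Cs^2(\Lambda+L)/F_0\big)\le\exp\big(C's^2\Lambda^2/\delta\big)\quad\text{for all }s.$$

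Thus the final value of $Z$ exceeds $m_h+z$ with probability at most $\exp(-c\delta z^2/\Lambda^2)$.

The interval $U$ contains $O(\Lambda/\gamma)\le e^{C\Lambda}$ grid points. A union bound over them and Lemma 1 prove (ii). A further union bound over the types gives the last assertion. ∎

*Remark:* The only property of a plan used above is that it occupies at most one machine at a time. Theorem 1 therefore also holds when parts have alternative routes.

## 4. Obtaining Feasible Solutions

Theorem 1 uses extra machines, which must now be removed. Let $\pi$ be an optimal fractional schedule. Since $c_i\le T_i+d_i$,

$$S:=\sum_i\omega_i\,\mathbb E_\pi c_i^2\le2(q^*+D).\tag{4.1}$$

Every part fits in the horizon, so $\mu\le K$ may be assumed. Also, the total work on type $h$ is at most $M_hK$.

When $M$ is large, room is made by postponing a small fraction of the parts.

**Proposition 1.** There is an absolute constant $C_0\ge2$ such that, if $\delta=C_0\ln(2KM)/M^{2/3}\le1/2$, then

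$$J^*\le q^*+O(\delta)(q^*+D).$$

*Proof.* To *postpone* a plan whose completion time lies in $(2^{k-1},2^k]$, delay it by a uniform integer in $[4\cdot2^k,\,8\cdot2^k)$. This multiplies its completion time by at most 18.

Suppose first that all plans drawn from $\pi$ are postponed. Those in class $k$ have expected work at most $M_h2^k$ on type $h$. An operation of length $p$ in this class covers a given slot with probability at most $p/(4\cdot2^k)$. The class is active only within $[4\cdot2^k,9\cdot2^k)$, so at most two classes meet any slot. The expected load is therefore at most $M_h/2$.

Now postpone each plan with probability $2\delta$. This gives a fractional schedule with horizon $18K$ and expected loads at most $(1-\delta)M_h$. Apply Theorem 1 to it with $z=\delta M$. Here $\Lambda=O(\ln(2KM))$ and $\delta z^2=C_0^3\ln^3(2KM)$. For large $C_0$, any given type exceeds its capacity with probability at most $(2KM)^{-5}$.

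Remove every part that visits such a type. The remaining parts form a feasible schedule ending by $27K$, and each part is removed with probability at most $K^{-4}/M$.

Schedule the removed parts after time $27K$, taking all their first operations, then all their second operations, and so on. List scheduling finishes each stage within $2K$ slots. All parts therefore finish by $29K^2$.

No part begins earlier than in its original plan, so earliness costs do not increase. Let $T_i$ and $c_i$ refer to that plan. The new squared tardiness is at most

- $(T_i+\delta c_i)^2\le T_i^2+3\delta c_i^2$ if the part is neither postponed nor removed;
- $(27c_i)^2$ if it is postponed and not removed;
- $(29K^2)^2$ if it is removed.

Since $c_i\ge1$ and $1/M\le\delta$, the expected cost is at most $q^*+O(\delta)S$. The result follows from (4.1). ∎

When $M$ is small, a different construction is needed. It combines dyadic time frames ([6], [7]) with processor-sharing networks, which were used to bound packet delays in [16]. Put $g=1+\ln(2\mu)/M$.

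**Lemma 4.** Suppose each part in a set has total processing time at most $B$, and the work of the set on each type $h$ is at most $2M_hB$. There is a random feasible schedule of a subset of these parts that has length $O(gB)$ and includes each part with probability at least $7/8$.

*Proof.* See Appendix.

**Proposition 2.** For every $M\ge1$, $\;J^*\le2q^*+O(g^2)(q^*+D)$.

*Proof.* The doubling method of [17] is used. For $B=1,2,4,\dots$, let $I_B$ be the set of parts with $\Pr_\pi\{c_i\le B\}\ge1/2$. The capacity constraints in $[0,B)$ show that $I_B$ satisfies the hypotheses of Lemma 4.

For a sufficiently large constant $A\ge1$, place an independent schedule from Lemma 4 in each interval $[AgB,\,2AgB)$. Keep only the first occurrence of each part.

Let $B_i$ be the least power of two with $B_i^2\ge2\mathbb E_\pi c_i^2$. By Markov's inequality, $i\in I_B$ for all $B\ge B_i$. The expected squared completion time of part $i$ is consequently at most

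$$4A^2g^2B_i^2\sum_{k\ge0}4^k8^{-k}=O(g^2)\,\mathbb E_\pi c_i^2 .$$

If the part is scheduled in round $B$, it begins no earlier than $B$. Under $\pi$ it begins before $B$ with probability at least $1/2$. Its earliness cost is therefore at most twice its expected earliness cost under $\pi$. Summing over the parts and using (4.1) completes the proof. ∎

**Theorem 2.** There is an absolute constant $C$ such that every job shop of Section 2, for every horizon $K$ with finite $q^*$, satisfies

$$J^*-q^*\le(\varepsilon+\varepsilon^2)(q^*+D),\qquad \varepsilon=\frac{C\ln(2KM)}{M^{2/3}}.\tag{4.2}$$

In particular, if all due dates are zero, then $J^*\le(1+\varepsilon+\varepsilon^2)\,q^*$.

*Proof.* Take $\delta$ as in Proposition 1. If $\delta\le1/2$, that proposition applies. Otherwise $g=O(\delta)$, and Proposition 2 applies. ∎

The factor in (4.2) does not depend on the number of parts or machine types.

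## 5. Worst-Case Examples

Three examples are presented to show which features of Theorems 1 and 2 are necessary. In statements (i), (iii) and (iv) below, due dates and earliness weights are zero and every type has $M$ machines. In these three statements $K$ is also at least the total processing time, so the horizon excludes no optimal schedule.

**Theorem 3.**

(i) For every sufficiently large $M$, there is a shop with two types, unit operations and $K\le M^4$ such that

$$\frac{J^*-q^*}{q^*}\ge\frac{c}{M^{2/3}(\ln M)^{1/3}}.$$

(ii) For every sufficiently small $\delta$, there is a fractional schedule with two types, unit operations, horizon $K\le\delta^{-4}$ and expected loads at most some $m$, with the following property. Every schedule of its parts that ends by $(1+\delta)K$ has a load of at least $m+c\,(\delta\ln(1/\delta))^{-1/2}$.

(iii) For $M=1$, there are shops with arbitrarily large $K$ and $J^*/q^*\ge c\ln^2K$.

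(iv) For every sufficiently large $M$, there is a shop with two types, $\ln K=O(M\ln M)$ and $(J^*-q^*)/q^*\ge c/\sqrt M$. For every fixed $M$, the ratio $J^*/q^*$ is unbounded over all shops.

### Example 1

This example proves (i) and (ii). Let $n$ be large and even, and put

$$N=n^4,\qquad \eta=\frac1{200\,n\ln n}.$$

There are $n$ *core parts*, each with $N$ unit operations. The type of each operation is chosen by an independent fair coin.

Run each core part without waiting after a uniform delay in $\{0,\dots,n^2-1\}$. The expected load on a given type and slot is $n^{-2}$ times a sum of at most $n^3$ independent fair bits. By Hoeffding's inequality, it exceeds $m=n/2+1$ with probability at most $e^{-2n}$. Thus, with probability tending to 1, this is a fractional schedule with horizon $N+n^2$ and expected loads at most $m$.

Next consider an integral schedule during its first $N$ slots. It is determined there by its *waiting pattern*, the set of pairs $(i,t)$ for which core part $i$ is idle in slot $t$. There are at most

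$$(e/\eta)^{\eta nN}\le e^{N/100}$$

patterns of size at most $\eta nN$.

Fix such a pattern. In at least $3N/4$ slots all core parts are running, and the types used in these slots are independent fair coins. Call such a slot *crowded* if one type has load at least $n/2+\sqrt n/4$.

A sum $Z$ of $n$ fair signs has $\mathbb EZ^2=n$ and $\mathbb EZ^4\le3n^2$. The Paley–Zygmund inequality gives $\Pr\{|Z|\ge\sqrt n/2\}\ge3/16$. The expected number of crowded slots is therefore at least $9N/64$. By Hoeffding's inequality, fewer than $N/16$ slots are crowded with probability at most $e^{-50N/4096}$.

Since $50/4096>1/100$, a union bound covers all patterns. Routes can thus be fixed for which the fractional schedule above exists and

$$\text{at most }\eta nN\text{ core waits in }[0,N)\ \Longrightarrow\ \text{at least }N/16\text{ crowded slots.}\tag{5.1}$$

For (ii), take the largest even $n$ with $\eta\ge2\delta$. Then $n=\Theta(1/(\delta\ln(1/\delta)))$. In a schedule ending by $(1+\delta)(N+n^2)$, each part waits at most $\eta N$ slots. By (5.1), some load is at least $m+\sqrt n/4-1$.

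For (i), take an even $n$ within 2 of $(M/\ln M)^{2/3}$. On each type add $M-m$ *filler parts*, each consisting of $N$ unit operations on that type. Give total weight 1 to the core parts and total weight 1 to the fillers, equally divided within each group. Running the fillers from time zero shows that

$$q^*\le2(N+n^2)^2=2N^2\big(1+O(n^{-2})\big).$$

A part that waits $w$ slots in $[0,N)$ has squared completion time at least $N^2+2Nw$. In a feasible schedule, at least $\sqrt n/4-1$ fillers wait in each crowded slot. By (5.1), either the average core wait exceeds $\eta N$, or the average filler wait is at least $N(\sqrt n/4-1)/(32M)$. Hence

$$J^*\ge2N^2\Big(1+\min\Big\{\eta,\ \frac{\sqrt n/4-1}{32M}\Big\}\Big).$$

Both entries in the minimum have order $M^{-2/3}(\ln M)^{-1/3}$, which dominates $n^{-2}$. The total processing time is less than $M^4$. This proves (i).

If all due dates are instead set to $N+n^2$, the same argument gives $q^*=0<J^*$. The term $D$ in (4.2) therefore cannot be omitted.

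### Example 2

This example proves (iii). It is the frequency construction of [9] and [10], with a constant ratio between frequencies.

Take $n$ machines and $n$ parts of unit weight. Put $p_i=n4^{n-i}$ and $N=p_1$. Part $i$ repeats the following $N/p_i$ times: a *long* operation of length $p_i$ on machine $i$, and then a unit operation on each of machines $1,\dots,i-1$.

Each part has length at most $2N$, and each machine has work at most $3N$. Uniform delays in $\{0,\dots,3N-1\}$ give $q^*\le25nN^2$, with horizon $K=5nN$.

For $j>i$, part $j$ must visit machine $i$ between any two of its long operations. A long operation of part $i$ thus overlaps at most one long operation of part $j$. Its total overlap with the long operations of all parts $j>i$ is at most $p_i/3$.

Consider the first $k$ parts to finish, and let $X(t)$ count those in a long operation at time $t$. Then $\int X=kN$ and $\int\binom X2\le kN/3$. Since $X-\binom X2\le1$, the $k$-th completion time is at least $2kN/3$. Hence $J^*\ge4n^3N^2/27$. As $\ln K=\Theta(n)$, this proves (iii).

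### Example 3

This example proves (iv). Take $H$ types and $n=HM$ parts of unit weight. Put

$$R=5nH,\qquad p_i=R^{n-i},\qquad N=HRp_1 .$$

Part $i$ cycles through the $H$ types with operations of length $p_i$, and has total length $N$. Delaying it by a uniform element of $\{0,p_i,\dots,(H-1)p_i\}$ gives it expected load at most $1/H$ on each type. Thus $q^*\le nN^2(1+1/R)^2$, with horizon $K=2nN$.

Take any feasible schedule and a uniform time in $[0,N')$, where $N'\ge N$. Let $X_i$ be the type used by part $i$ at that time, or 0 if the part is idle. The vector $(X_1,\dots,X_{i-1})$ is constant on each of at most $5N/(Rp_i)$ intervals that partition $[0,N')$. Within one such interval, the times spent by part $i$ on any two types differ by at most $p_i$.

Given $(X_1,\dots,X_{i-1})=x$ and $X_i=h\ne0$, use an independent coin to call part $i$ *regular* with probability

$$\min_{1\le h'\le H}\Pr\{X_i=h'\mid x\}\,\big/\,\Pr\{X_i=h\mid x\}.$$

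By the preceding estimates, part $i$ is running but not regular with probability at most $5H/R=1/n$.

Given the types and coins of the earlier parts, the type of a regular part is uniform. The types of the regular parts can therefore be extended to an independent uniform sequence. Let $\nu$ be the length of its longest initial segment in which no type appears more than $M$ times. Feasibility bounds the number of regular parts by $\nu$. Consequently,

$$\text{the work done by time }N'\text{ is at most }N'(\mathbb E\nu+1).\tag{5.2}$$

For $H=2$, we have $\nu\le2M$, and the central limit theorem gives $\mathbb E\nu\le2M-c\sqrt M$. Apply (5.2) with $N'=N$. The total wait before time $N$ is at least $N(c\sqrt M-1)$, so

$$J^*\ge nN^2\big(1+c'/\sqrt M\big).$$

Since $1/R=O(1/M)$ and $\ln K=O(M\ln M)$, the first assertion of (iv) follows.

Now fix $M$ and let $H\to\infty$. For every $\alpha>0$, some type appears more than $M$ times among $\lceil\alpha H\rceil$ uniform draws, with probability tending to 1. Thus $\mathbb E\nu=o(n)$. By (5.2), at least half of the parts are unfinished at time $N'=nN/(2\mathbb E\nu+2)$. Since $N'/N\to\infty$, the ratio $J^*/q^*$ is unbounded. This completes the proof of Theorem 3. ∎

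## 6. Conclusions

In this paper, the duality gap of the LR approach was bounded for job shops with fixed routes and constant capacities. With zero due dates and a horizon polynomial in $M$, the worst-case relative gap is $M^{-2/3}$ up to logarithmic factors. The exponent comes from a trade-off that is also tight up to logarithms: a time stretch of $1+\delta$ requires about $\delta^{-1/2}$ spare machines per type in the worst case. For single machines and zero due dates, the worst-case ratio $\sqrt{J^*/q^*}$ has order $\ln K$. Some dependence on the horizon is necessary for every $M$.

The exact joint dependence on $K$ and $M$ is not determined here, and time-varying capacities are not covered. The constants have not been optimized and are too large to predict the percentages observed in tests.

## Appendix

**Proof of Lemma 1.** By (3.2),

$$e^{\delta/2}\le\Phi_i(t)/t\le e^{5\delta/8}\le1+\delta,$$

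and, wherever the derivative exists,

$$\Phi_i'(t)\ge\frac{e^{\delta/2}}{1+\delta/8}\ge1+\frac{3\delta}8 .$$

Consider an operation planned for $[b,b+p)$. As $p\ge1$,

$$\Phi_i(b+p-\theta)-\Phi_i(b+\theta)\ge(1+3\delta/8)(1-\delta/8)\,p\ge p .$$

The moved operation therefore ends by $\Phi_i(b+p-\theta)$. This proves the assertions about order, beginning times and ends.

Suppose the moved operation is running at time $t=e^u$. Then $b+\theta\le e^{\psi_i(u)}\le b+p-\theta$. The slope of $\psi_i$ lies in $(0,2)$, so $v=[\psi_i([u])]$ satisfies

$$\psi_i(u)-3\gamma\le v\le\psi_i(u).$$

It follows that $v\ge\ln\theta-1$, that $e^v<b+p$, and that

$$e^v\ge(b+\theta)(1-3\gamma)\ge b+\theta-3K\gamma\ge b .$$

Thus $f_{\sigma_i}(\psi_i([u]))$ is the unit vector of the type of this operation. Summing over the parts proves the load bound. ∎

**Proof of Lemma 2.** First suppose that all probabilities are multiples of $2^{-r}$. Process $k=r,r-1,\dots,1$ in turn.

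At step $k$, all current probabilities are multiples of $2^{-k}$. Within each distribution, an even number of outcomes have a probability that is an odd multiple of $2^{-k}$. Pair these outcomes. In each pair, move mass $2^{-k}$ from one outcome to the other, in a direction given by a sign.

Each move changes the sum of the current means by a signed vector of norm at most $2^{1-k}R$. Choose the signs of all pairs together, unbiased and satisfying (3.3) after scaling. The probabilities become multiples of $2^{1-k}$ and retain their expectations.

At the end, each distribution is concentrated on one outcome, and the marginals are as required. Multiplying the conditional bounds (3.3) gives an exponent of at most

$$20R^2\|w\|^2\sum_{k\ge1}4^{1-k}\le27R^2\|w\|^2 .$$

For general probabilities, approximate them by dyadic ones. The means converge to zero, and the joint distributions lie in a compact simplex. Any limit point has the required properties. ∎

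**Proof of Lemma 3.** Always $|G_i(u)|_1\le1$. We first show that, while no amplitude of level $\ell+1$ has been chosen,

$$|G_i(u+\gamma)-G_i(u)|_1\le4\gamma/F_{\ell+1}=8\gamma/F_\ell.\tag{A.1}$$

This is trivial if $\ell+1=L$, or if neither grid point lies in $U$. Otherwise one wave of level $\ell+1$ is identically 1 on $[u,u+\gamma]$. Let $x$ be its amplitude there, and condition on all the other variables. Then

$$\psi_i(u)=v-x,\qquad \psi_i(u+\gamma)=v'-x,$$

where $v$ and $v'$ are fixed and $0\le v'-v<2\gamma$.

The function $f_{\sigma_i}$ is constant between grid points. Averaging over $x$ thus averages it over $F_{\ell+1}/\gamma$ consecutive grid points. Replacing $v$ by $v'$ shifts this window by at most two points. At most two terms enter and two leave, which proves (A.1).

In Step 1 (with $\ell=0$) and in each pass of Step 2, inequality (A.1) holds both before and after the choices. The change $Y$ in $G_i$ therefore satisfies

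$$|Y(u)|_2\le2,\qquad |Y(u+\gamma)-Y(u)|_2\le16\gamma/F_\ell .$$

Each grid point contributes at most $260\gamma/F_\ell$ to (3.4). In Step 1 the change is supported in $U$, which gives $\|Y_i\|_0^2=O(\Lambda/F_0)$.

In a pass of Step 2, the value $G_i(u)$ depends on the new amplitudes only through the one whose block contains $u$. At block endpoints it depends on none of them, because the wave vanishes. The change is therefore the sum of its restrictions $Y_{ik}$ to the blocks, and each restriction obeys the same two bounds. A block has $4\cdot2^{-\ell}/\gamma$ grid steps, so

$$\|Y_{ik}\|_\ell^2\le1040\cdot2^{-\ell}/F_\ell=1040/F_0 .$$

All these changes have mean zero by the definition of $G_i$ as an expectation. ∎

**Proof of Lemma 4.** The following consequence of the product-form theorem and Little's law is used ([18, Ch. 3], [19]). Consider an open network with Poisson arrivals and fixed routes, which may revisit stations. Each station is a single processor-sharing server or a pure delay, and service requirements depend on the route and the stage. If every server has utilization $\rho<1$, the network has a stationary regime. In it, a visit with requirement $p$ to a server lasts $p/(1-\rho)$ on average.

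Put $n=\lceil\log_2\mu\rceil$ and $P_\ell=2^{\ell-n}B$ for $0\le\ell\le n$. The *level* of an operation of length $p$ is the least $\ell$ with $p\le P_\ell$. Summed over the operations of one part, the corresponding $P_\ell$ total at most $\mu P_0+2B\le3B$.

Divide the operations of each type and level into *stations*, closing a station as soon as its work exceeds $4B$. Each station has work at most $5B$. Type $h$ has at most $\lfloor M_h/2\rfloor$ closed stations in all, and at most one further station per level.

Let copies of each part arrive in independent Poisson streams of rate $1/(10B)$. Each operation is served by processor sharing at its station and is followed by a pure delay of $2P_\ell$. Utilizations are at most $1/2$. In the stationary regime, a copy therefore spends at most $2B+6B=8B$ in the network on average.

For a given part, the probability that no copy arrives in $[0,30B]$ is $e^{-3}<1/16$. The expected number of copies that arrive then and stay longer than $384B$ is at most $3\cdot8/384=1/16$. With probability at least $7/8$, some copy thus arrives and leaves within $[0,414B]$. Keep one such copy of each part that has one, and discard all others.

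Next, assign the kept operations to time frames. Consider a station of level $\ell$, write $P=P_\ell$, and order its operations by their departure times from the server. At each time $uP$, for $u=0,1,\dots$, take the unassigned operations that have arrived, in this order, until their total length reaches $P$ or none remains. Assign them to the frame $[uP,(u+1)P]$. Their total length is less than $2P$.

An operation $o$ departing at time $d$ is assigned no later than step $u_0=\lceil d/P\rceil$. Suppose otherwise, and call $o$ and all operations before it in the order *urgent*. Let $v<u_0$ be the last step after which no arrived urgent operation remained unassigned, taking $v=-1$ if there is none. Each of steps $v+1,\dots,u_0$ assigned at least $P$ urgent work. Together with $o$, this is more than $(u_0-v)P$ work. All of it arrived after $vP$ and departed by $u_0P$, which is impossible for a unit-rate server.

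The frame of each operation therefore lies between its arrival and the end of its following delay. Hence the frames of one part have disjoint interiors and occur in the correct order.

Finally, treat every frame in $[0,414B]$, at every level $\ell$, as a task of length $2P_\ell$. One task precedes another if its frame ends no later than the other begins. The total task length is $828B(n+1)$, and every chain has length at most $828B$. Graham's list scheduling [20] on $\lceil M/2\rceil$ processors completes these tasks within

$$828B\Big(1+\frac{n+1}{\lceil M/2\rceil}\Big)=O(gB).$$

During a task, each station of that level runs the operations assigned to that frame consecutively on one machine. This respects the order within every part. Tasks of the same level never overlap, and at most $\lceil M/2\rceil$ levels are active at once. The load on type $h$ is thus at most $\lceil M/2\rceil+\lfloor M_h/2\rfloor\le M_h$. ∎
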